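# A short proof and a correction of the contraction theorem for the Masetti–Robol MTTA iteration

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the splitting iteration of Masetti and Robol for the mean time to absorption (MTTA) of a continuous time Markov chain with one absorbing state. Their main theorem asserts that the iteration matrix satisfies $\|M\|_\infty<1$ if every other state has a direct transition to the absorbing one. As printed, this is false, already for two states. We show that a single inequality gives $\|M^2\|_\infty<1$, and hence convergence, under the printed hypotheses. The same inequality gives $\|M\|_\infty<1$ under the hypothesis that the original proof actually uses: the direct transitions have positive rate in the part of the generator that is not inverted.

In addition, the equality case determines exactly which splittings of their form satisfy $\|M\|_\infty<1$. For these splittings it also shows that $\rho(M)<1$ if and only if the absorbing state is reachable from every state.

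## 1. Introduction

The reliability of a system with many components is often modeled by a continuous time Markov chain, whose state space grows exponentially with the number of components. In this setting one needs solvers that work with compressed matrices and vectors, together with a guarantee that they converge.

Masetti and Robol [6] compute the MTTA by splitting the generator as $D+A_1+A_2$, where $D+A_1$ is cheap to invert, and summing a Neumann series in tensor-train format. An application appears in [7], and a related series for time-marginal distributions is studied in [3]. Convergence rests on [6, Theorem 4.8], which bounds the infinity norm of the iteration matrix $M$. Its proof needs a lemma on the sign of $(D+A_1)^{-1}$, then finds the sign pattern of $M$, and finally evaluates $M$ on a test vector through a chain of matrix identities.

The focus of this note is a proof that needs none of these steps: we inspect one row of one linear system. The statement has to be corrected first, because it fails as printed (Example 3.1). We prove both natural corrections, one keeping the hypotheses and one keeping the conclusion (Theorem 3.2). A separate result shows that the printed conclusion holds precisely under a path condition (Theorem 3.4), so no valid case of the original statement is lost.

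The tools are classical. Inspecting an entry of largest modulus is the standard argument for diagonally dominant matrices [9], and it underlies the norm estimates of Varah [11] and Hu [5]. Following such an entry along a path goes back to [9, 8]; see [1] for the closely related criteria for substochastic matrices. The fact that $Mx$ has zero last entry is recorded in [6, Lemma 4.10], after the theorem and for another purpose. The simplification here comes from using that fact first. None of these results is assumed in the proofs.

Section 2 fixes the notation, and Section 3 contains the proofs. Section 4 treats the Kronecker splitting used in computations, Section 5 revisits the case study of [6], and Section 6 concludes.

## 2. Stochastic Automata Networks

A network of $k$ automata has a generator of the form

$$
Q=R+W+\Delta,\qquad R=R^{(1)}\oplus\cdots\oplus R^{(k)},\qquad \Delta=-\operatorname{diag}((R+W)e). \tag{1}
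$$

Here $R\ge0$ holds the local rates, $W\ge0$ holds the synchronization rates, $\oplus$ is the Kronecker sum, and $e$ is the vector of all ones. Self-loops cancel in (1), so we take the $R^{(i)}$ with zero diagonal.

The states are $1,\dots,N$, with $N\ge2$, and state $N$ is absorbing. If $N$ is reachable from every state and $\pi_0$ is the initial distribution, then [10]

$$
\mathrm{MTTA}=-\hat\pi_0^T\hat Q^{-1}e, \tag{2}
$$

where a hat denotes restriction to the first $N-1$ states.

We write $e_N$ for the last coordinate vector, $\|\cdot\|$ for the infinity norm and $\rho$ for the spectral radius. The graph of a nonnegative matrix has an edge $i\to j$ when its $(i,j)$ entry is positive.

## 3. Computing the MTTA

As in [6], we consider $N\times N$ matrices $A=D+A_1+A_2$ such that

$$
\begin{gathered}
D\le0\text{ is diagonal},\qquad A_1,A_2\ge0,\qquad D+A_1\text{ is invertible},\\
Ae=0,\qquad e_N^TA=e_N^TA_1=0,
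\end{gathered}\tag{H}
$$

and we set

$$
S=(A_1+A_2)e_Ne_N^T,\qquad M=-(D+A_1)^{-1}(A_2-S).
$$

Theorem 4.8 of [6] asserts that $\|M\|<1$ whenever (H) holds and $A_{iN}>0$ for all $i<N$.

**Example 3.1.** Take

$$
D=-I,\qquad A_1=\begin{bmatrix}0&1\\0&0\end{bmatrix},\qquad A_2=\begin{bmatrix}0&0\\0&1\end{bmatrix}.
$$

Then (H) holds and $A_{12}=1$. However, $M=\begin{bmatrix}0&-1\\0&0\end{bmatrix}$ has norm $1$.

The discrepancy arises in the last step of the proof in [6], which uses $(A_2)_{iN}>0$, whereas only $A_{iN}>0$ is assumed. To keep the two conditions apart, define for $i<N$

$$
a_i=(A_1)_{iN},\qquad b_i=(A_2)_{iN},\qquad c_i=\sum_{j<N}(A_2)_{ij},
$$

so that $A_{iN}=a_i+b_i$.

### 3.1. The contraction theorem

**Theorem 3.2.** *Assume (H) and $A_{iN}>0$ for all $i<N$. Then*

$$
\|M\|\le\max_{i<N}\frac{a_i+c_i}{a_i+b_i+c_i},\qquad
\|M^p\|\le q^{p-1}\quad(p\ge2),\qquad
q:=\max_{i<N}\frac{c_i}{a_i+b_i+c_i}<1 .
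$$

*In particular, $\|M^2\|<1$ and $\rho(M)<1$. If $(A_2)_{iN}>0$ for all $i<N$, then $\|M\|<1$.*

*Proof.* Let $y=Mx$, that is,

$$
-(D+A_1)y=(A_2-S)x. \tag{3}
$$

The last row of $A_1$ is zero, so invertibility gives $D_{NN}\ne0$. The last rows of $A_2$ and $S$ both equal $-D_{NN}e_N^T$. Hence $y_N=0$. For $i<N$, row $i$ of (3) and row $i$ of $Ae=0$ read

$$
|D_{ii}|\,y_i=\sum_{j<N}(A_1)_{ij}\,y_j+\sum_{j<N}(A_2)_{ij}\,x_j-a_ix_N, \tag{4}
$$

$$
|D_{ii}|=\sum_{j<N}(A_1)_{ij}+a_i+b_i+c_i. \tag{5}
$$

Choose $i<N$ with $|y_i|=\|y\|$. Taking absolute values in (4) and substituting (5), we obtain

$$
(a_i+b_i+c_i)\,\|y\|\le c_i\|x\|+a_i|x_N|. \tag{6}
$$

This is the first bound, and it implies $\|M\|\le1$. If $x_N=0$, then (6) gives $\|Mx\|\le q\|x\|$. Every vector in the range of $M$ has zero last entry, so the second bound follows. $\square$

**Remark 3.3.** Hu's estimate [5] says that, for $B$ strictly diagonally dominant,

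$$
\|B^{-1}C\|\le\max_i\frac{\sum_j|C_{ij}|}{|B_{ii}|-\sum_{j\ne i}|B_{ij}|}.
$$

Applied directly to $M$, it gives the quotients $(a_i+c_i)/(b_i+c_i)$, which can exceed $1$. Inequality (6) is the same kind of estimate made after eliminating $y_N$, which adds $a_i$ to the denominator.

### 3.2. The exact conditions

Theorem 3.2 is now fully proved. The equality case of its proof shows how far the hypotheses can be weakened.

**Theorem 3.4.** *Assume (H). Then:*

1. *$\|M\|<1$ if and only if from every $i<N$ there is a path in the graph of $A_1$, possibly of length zero, to some $j<N$ with $b_j>0$.*
2. *$\rho(M)<1$ if and only if $N$ is reachable from every state in the graph of $A_1+A_2$.*

*Proof.* Suppose that $x,y\in\mathbb C^N$ solve (3), with $y\ne0$ and $\|x\|\le m:=\|y\|$. As before, $y_N=0$ and (4), (5) hold. Let $K=\{i:|y_i|=m\}$, a nonempty set not containing $N$.

For $i\in K$, the left side of (4) has modulus $|D_{ii}|m$. The right side combines numbers of modulus at most $m$, with coefficients whose absolute values sum to $|D_{ii}|-b_i$. Therefore:

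$(*)$ *For $i\in K$ we have $b_i=0$, and every entry of $x$ or $y$ with a nonzero coefficient on the right of (4) has modulus $m$.*

*Part 1.* If $\|M\|\ge1$, such a pair $x,y$ exists. By $(*)$, a path in the graph of $A_1$ that starts in $K$ stays in $K$ until it enters $N$, which it cannot leave. Since $b_i=0$ on $K$, the path condition fails.

Conversely, suppose that the set $J$ of states $i<N$ without the required path is nonempty. Then $b_i=0$ on $J$, and edges of $A_1$ lead from $J$ only into $J\cup\{N\}$. Thus $(D+A_1)_{JJ}$ is a diagonal block in a block triangular form of $D+A_1$, and it is invertible. For the test vector $x=e-2e_N$ of [6], equation (4) becomes

$$
|D_{ii}|\,y_i-\sum_{j\in J}(A_1)_{ij}\,y_j=a_i+c_i,\qquad i\in J.
$$

By (5), its unique solution is $y_i=1$ on $J$. Hence $\|M\|\ge1$.

*Part 2.* Let $N$ be reachable from every state. We claim that (3) has no solution with $y\ne0$, $x=\mu y$ and $|\mu|\le1$. Such a solution would have $x_N=0$, so $(*)$ gives $a_i=b_i=0$ on $K$. Since $|x_j|\le|y_j|$, it also gives $j\in K$ whenever $i\in K$, $j<N$ and $(A_1+A_2)_{ij}>0$. Then no edge leaves $K$, which contradicts reachability. Taking $\mu=1/\lambda$ shows that $M$ has no eigenvalue with $|\lambda|\ge1$.

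Conversely, suppose that the set $J$ of states that cannot reach $N$ is nonempty. The rows of $A-S$ indexed by $J$ vanish outside the columns indexed by $J$, and they sum to zero. So $A-S=(D+A_1)(I-M)$ has a singular diagonal block in a block triangular form, and $1$ is an eigenvalue of $M$. $\square$

**Remark 3.5.** The claim in Part 2 uses the invertibility of $D+A_1$ only through $D_{NN}\ne0$. Taking $\mu=0$ shows that this invertibility follows from the other conditions in (H), provided $D_{NN}\ne0$ and $N$ is reachable from every state.

## 4. Computational remarks

### 4.1. The Kronecker splitting

We now consider the splitting of [6, Theorem 4.12], for which $D+A_1$ is a Kronecker sum. The term $\gamma I$ in $A_2$ is printed there with a minus sign, but a plus sign is needed for the three parts to add up to $Q$.

**Corollary 4.1.** *Let $Q$ be as in (1), with $N$ absorbing and reachable from every state, and let $\gamma\ge\|\Delta\|$. Then*

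$$
D=-\gamma I,\qquad A_1=R,\qquad A_2=W+\Delta+\gamma I
$$

*satisfy (H), and $\rho(M)<1$. If $\pi_0$ has zero last entry, then*

$$
\mathrm{MTTA}=-\pi_0^T\sum_{j\ge0}M^j(R-\gamma I)^{-1}e .
$$

*Proof.* The sign conditions and $Qe=0$ are immediate. Since $N$ is absorbing and $R$ has zero diagonal, $e_N^TQ=e_N^TR=0$. Reachability forces $\gamma>0$, so Remark 3.5 gives invertibility and Theorem 3.4 gives $\rho(M)<1$. Finally,

$$
(R-\gamma I)(I-M)=Q-S=\operatorname{diag}(\hat Q,-\gamma),
$$

and the formula follows from (2). $\square$

After $p$ terms of the series, the error in $(Q-S)^{-1}e$ is $M^p(Q-S)^{-1}e$. This is $O(r^p)$ for every $r$ with $\rho(M)<r<1$. The product $(I+M)(I+M^2)\cdots(I+M^{2^{\ell-1}})$ sums $2^\ell$ terms, so its error is $O(r^{2^\ell})$. These are the linear and quadratic rates of [6], in exact arithmetic.

### 4.2. The choice of $S$

The printed hypotheses and conclusion can both be kept if $S$ is replaced by $S'=A_2e_Ne_N^T$. The iteration matrix becomes $M(I-e_Ne_N^T)$, whose norm is at most $q<1$ by (6). For $A=Q$, the matrix $Q-S'$ is block upper triangular with diagonal blocks $\hat Q$ and $D_{NN}$. Hence $\mathrm{MTTA}=-\pi_0^T(Q-S')^{-1}(e-e_N)$.

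## 5. Case study

In the model of [6, Section 6], each of $k$ components has three states. Local transitions $1\to3$ and $2\to3$ have positive rates. Each synchronization transition moves at least one component from state $1$ to state $2$. The absorbing state is $(3,\dots,3)$.

No synchronization transition enters the absorbing state, so the splitting of Corollary 4.1 has $b_i=0$ for all $i<N$. By Theorem 3.4, the bound $\|M\|<1$ fails for every $k$, every interaction topology and every $\gamma\ge\|\Delta\|$. For $k\ge2$ the printed hypothesis fails too, since $(1,\dots,1)$ has no direct transition to $(3,\dots,3)$.

On the other hand, local transitions lead from every state to the absorbing one. Corollary 4.1 therefore proves that the series converges on all these models.

## 6. Conclusions

The norm bound of [6, Theorem 4.8] is false as printed, but the convergence it was meant to establish is true. Under (H), the single inequality (6) gives convergence when $A_{iN}>0$ for all $i<N$, and the norm bound when $(A_2)_{iN}>0$ for all $i<N$. Its equality case gives necessary and sufficient conditions for both properties. The errors due to tensor truncation and to approximating $(D+A_1)^{-1}$ by exponential sums [2, 4] are not addressed here.
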